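# Regularity-Free Error Bounds for Sampled Discretizations of Multistage Stochastic Programs with Nonnegative Convex Costs

Claude

*Autonomous unpublished manuscript*

Scenario tree approximations are known to converge for broad classes of convex problems, but estimates of their error have required Lipschitz continuity, moment conditions or complete recourse. We prove an estimate for every multistage program whose cost is a nonnegative convex normal integrand. Let the tree be generated by independent conditional sampling, and let $\varepsilon$ be the sum, over the stages, of the decision dimension divided by the branching number. The expected optimal value of the tree never exceeds the true optimal value. For every $M>0$, it is at least the true optimal value with costs smoothly capped at $M$, minus $CM\varepsilon$, where $C$ is an absolute constant. Some cap is unavoidable, and for $\varepsilon\le1$ the error term is optimal up to the constant, for all horizons, dimensions and branching numbers. When decisions lie in compact sets, the estimate is realized by an explicit randomized policy. If the original problem is feasible, this policy violates the constraints with probability at most $C\varepsilon$.

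*Key words:* multistage stochastic program; conditional sampling; error bound; Helly's theorem; epi-convergence

*MSC2020 subject classification:* 90C15, 90C25, 52A35

---

**1. Introduction.** Consider a decision process with stages $k=0,\dots,K$, where $K\ge1$. At stage $k$, a random vector $\xi_k$ is revealed and a decision $x_k\in\mathbb R^{n_k}$, $n_k\ge1$, is taken. The vector $\xi_k$ lies in a Borel subset $\Xi_k$ of a Euclidean space, and $\xi_0$ is constant. We write $P$ for the law of $\xi=(\xi_0,\dots,\xi_K)$ on $\Xi=\Xi_0\times\dots\times\Xi_K$, and we set $\xi^k=(\xi_0,\dots,\xi_k)$, $x^k=(x_0,\dots,x_k)$ and $n=n_0+\dots+n_K$. A *policy* is a Borel function $x:\Xi\to\mathbb R^n$ such that $x_k$ depends only on $\xi^k$. The set of policies is denoted by $\mathcal N$.

Our standing assumption is that the cost $f:\mathbb R^n\times\Xi\to[0,+\infty]$ is a *nonnegative convex normal integrand*: it is Borel measurable, and $f(\cdot,\xi)$ is convex and lower semicontinuous (lsc) for each $\xi$. Constraints are expressed by the value $+\infty$. For a probability measure $Q$ on $\Xi$, let $\operatorname{val}(Q)$ be the optimal value of
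$$
\underset{x\in\mathcal N}{\text{minimize}}\quad E^Qf(x(\xi),\xi). \tag{$SP(Q)$}
$$
We often abbreviate the integrand to $f(x)$. The problem of interest is $(SP(P))$, with value $v=\operatorname{val}(P)$.

To obtain a finite-dimensional problem, one replaces $P$ by a scenario tree. Fix regular conditional distributions $P_{k+1}(\cdot\mid\xi^k)$ and branching numbers $N=(N_1,\dots,N_K)$. In *conditional sampling*, each node with history $\xi^k$ receives $N_{k+1}$ children, drawn independently from $P_{k+1}(\cdot\mid\xi^k)$, with fresh draws at every node. Let $P^N$ be the empirical measure of the resulting $N_1\cdots N_K$ scenarios, and put
$$
V_N=\operatorname{val}(P^N),\qquad \varepsilon=\sum_{k=0}^{K-1}\frac{n_k}{N_{k+1}}.
$$
The symbols $\mathbb P$ and $\mathbb E$ refer to all the randomness involved, including that of the sampling.

Pennanen [15, 16] proved epi-convergence of scenario tree discretizations for convex problems without linearity or complete recourse. He assumes that $f$ is jointly lsc and that feasible policies can be approximated by almost surely continuous ones. To deduce convergence of optimal values, he also assumes that the tree solutions stay bounded. The paper [15] expressly leaves aside the distance between a given discretization and the original problem, observing that quantitative results tend to need stronger hypotheses. We show that, for conditional sampling and nonnegative costs, convexity alone gives a sharp quantitative result.

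The available theory agrees with Pennanen's observation. Qualitative consistency is treated by Artstein and Wets [1] for one stage, and by Shapiro [21] and Keehan and Royset [9] for several. The multistage sample size estimates of Shapiro [22], Reaiche [19] and Jiang and Li [8] involve Lipschitz moduli, diameters and tail conditions for finite-valued cost-to-go functions. Pflug and Pichler [18] estimate the nested distance of a sampled tree when the conditional distributions are sub-Gaussian and Lipschitz in the history. Feasibility of sampled solutions has been studied separately; see Calafiore and Campi [3], Liu [11] and Maggioni et al. [13]. For one-stage convex problems, Carmon et al. [4] and Liu and Tong [10] improve on uniform convergence bounds under Lipschitz or subgradient moment conditions. We know of no earlier estimate of optimal values that covers all nonnegative convex normal integrands, even for one stage.

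Such an estimate cannot concern $v-\mathbb EV_N$ itself. Suppose that one minimizes $x_0\in[0,1]$ subject to $x_0\ge\xi_1$, where $\xi_1$ equals one with probability $p>0$ and zero otherwise. Then $v=1$, while $\mathbb EV_N\le N_1p$ can be arbitrarily small. One must limit the influence of events that are too rare to be sampled. We therefore introduce the *capped cost* and the *capped value*
$$
c_M(u)=M(1-e^{-u/M}),\qquad v_M=\inf_{x\in\mathcal N}E^Pc_M(f(x)),\qquad M>0.
$$
Costs much smaller than $M$ are almost unchanged, and infeasibility costs $c_M(+\infty)=M$. Our main result is that
$$
v_M-CM\varepsilon\ \le\ \mathbb EV_N\ \le\ v_\infty:=\sup_{M'>0}v_{M'}\ \le\ v\qquad\text{for every }M>0, \tag{1}
$$
where, here and throughout, $C=7000$. The error term depends on the problem only through the dimensions $n_k$. It contains no logarithm, and the horizon enters only through the sum defining $\varepsilon$. The lower estimate also has an exponential deviation form.

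If decisions are confined to compact sets, the proof gives a policy whose expected capped cost is at most $\mathbb EV_N+CM\varepsilon$, for all $M$ simultaneously. If the feasible set is a fixed product set and the costs of feasible policies have second moments at most $\sigma^2$, then (1) gives $\mathbb E|V_N-v|\le121\sigma\sqrt\varepsilon$. For $\varepsilon\le1$, both this estimate and (1) are optimal up to their constants. We have not optimized the constants, and the number of scenarios is still exponential in $K$.

The proof uses several known ideas. The reduction of a convex program to a few constraints by Helly's theorem underlies the scenario approach [3], and the accompanying union bound is that of sample compression (Floyd and Warmuth [7]). Grouping observations into blocks is the median-of-means device; see Lugosi and Mendelson [12]. Lemma 3.1 is related to an inequality of Feige [5]. Our contribution is to compress a number of blocks proportional to the dimension, rather than individual observations, and to obtain an inequality with the same function $c_M$ on both sides. The first step avoids logarithms. The second lets the errors of successive stages simply add up.

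Section 2 collects elementary facts and rewrites the tree problem recursively. Section 3 proves the one-stage estimate, and §4 derives the multistage bounds, including one for a randomized version of the grids in [15]. Section 5 proves sharpness. In §6, we deduce almost sure epi-convergence.

**2. Reformulations.** The function $c_M(u)$ is concave in $u$ and nondecreasing in both $u$ and $M$. For finite $u\ge0$,
$$
u-\frac{u^2}{2M}\le c_M(u)\le u. \tag{2}
$$
Since $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, we also have
$$
\min\{u,L\}\le(1+L/M)\,c_M(u)\qquad\text{for }u\in[0,+\infty],\ L>0. \tag{3}
$$
Because $c_M$ is bounded, truncating the components of a policy shows that $v_M$ is unchanged if only bounded policies are admitted, as in [15].

The upper estimate in (1) refines the familiar downward bias of sampled optimal values; see Mak et al. [14] and Shapiro [21].

**Lemma 2.1.** *Let $Q$ be a random probability measure with finitely many atoms and with $\mathbb EQ=P$. Then $\mathbb E\operatorname{val}(Q)\le v_\infty\le v$.*

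**Proof.** Put $w_M=\inf_{x\in\mathcal N}E^Qc_M(f(x))$. Inserting a fixed policy gives $\mathbb Ew_M\le v_M\le v$. By monotone convergence, it suffices to show that $w:=\sup_Mw_M$ is at least $\operatorname{val}(Q)$.

Fix a realization with $w<\infty$. For each $M\ge1$, choose a policy with $E^Qc_M(f(x))\le w+1/M$. At each atom of $Q$, the number $c_M(f(x))$ stays bounded as $M\to\infty$. Hence, at each atom,
$$
f(x)=-M\log\bigl(1-c_M(f(x))/M\bigr)=c_M(f(x))+O(1/M).
$$
This gives $\operatorname{val}(Q)\le w$. □

For the construction of policies we use the following condition. It will be removed from the estimates of optimal values.

**Assumption 2.1.** *There are nonempty compact convex sets $X_k\subset\mathbb R^{n_k}$ such that $f(x,\xi)=+\infty$ whenever $x\notin X_0\times\dots\times X_K$.*

Under this assumption, attach a function $G_a$ to each node $a$ of the tree. For a leaf with history $\xi$, set
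$$
G_a(x^{K-1})=\min_{x_K\in X_K}f(x^{K-1},x_K,\xi).
$$
For a node at depth $k<K$ with children $a_1,\dots,a_{N_{k+1}}$, set
$$
G_a(x^{k-1})=\min_{x_k\in X_k}\frac1{N_{k+1}}\sum_{i=1}^{N_{k+1}}G_{a_i}(x^{k-1},x_k). \tag{4}
$$
These functions are nonnegative, convex and lsc, since averaging and partial minimization over a compact convex set preserve these properties. Every policy assigns a decision to each node, so
$$
G_{\rm root}\le V_N. \tag{5}
$$
The inequality may be strict when distinct nodes have the same history.

If a Borel function is convex and lsc in a variable ranging over a compact convex set, then its minimum and its minimizer of least Euclidean norm are Borel functions of the remaining variables; see Brown and Purves [2]. Infima over a whole Euclidean space are limits of such minima. This takes care of measurability below.

**3. A one-stage estimate.** In this section, $N$ is a positive integer and $X\subset\mathbb R^r$, $r\ge1$, is nonempty, compact and convex. Let $g_1,\dots,g_N:X\to[0,+\infty]$ be independent, identically distributed, jointly measurable random functions that are convex and lsc. Let
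$$
V=\min_{x\in X}\frac1N\sum_{i=1}^Ng_i(x),
$$
and let $\bar x$ be the minimizer of least norm. Put $d=r+1$ and $m=120d$. The following *block rule* produces a point $z\in X$.

1. Assign the indices $1,\dots,N$ independently and uniformly to blocks $B_1,\dots,B_m$, and define
$$
h_j(x)=\frac1{|B_j|+3}\sum_{i\in B_j}g_i(x).
$$
2. Call block $j$ *good* if $h_j(\bar x)\le V$. Repeat step 1 independently until at least $2d$ blocks are good, and let $J$ consist of the first $2d$ good blocks.
3. Let $z$ be the least-norm minimizer of $\max_{j\in J}h_j$ over $X$.

**Proposition 3.1.** *The block rule needs at most 60 assignments on average. For $M>0$, define the deterministic function $b(x)=\mathbb Ec_M(g_1(x))$. Then, for every $s>0$,*
$$
\mathbb P\Bigl(b(z)>c_M(V)+190M\,\frac{34r+s}{N}\Bigr)\le e^{-s}. \tag{6}
$$
*Consequently,*
$$
\mathbb Eb(z)\le\mathbb Ec_M(V)+CMr/N. \tag{7}
$$

The proof requires three lemmas. The first shows that a block is good with probability bounded away from zero, however skewed the costs may be.

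**Lemma 3.1.** *Let $y_1,\dots,y_N\ge-1$ be real numbers with sum zero. Let $\chi_1,\dots,\chi_N$ be independent Bernoulli variables with mean $p\in(0,1/2]$. Then $Z=\sum_i\chi_iy_i$ satisfies $\mathbb P(Z\le3)\ge1/30$.*

**Proof.** Let
$$
\psi(t)=\log\mathbb Ee^{-t(\chi_1-p)}=pt+\log(1-p+pe^{-t}).
$$
Then $\psi\ge0$ and $\psi(0)=\psi'(0)=0$. With $\pi(t)=pe^{-t}/(1-p+pe^{-t})$, we have
$$
\psi''=\pi(1-\pi),\qquad(\log\psi'')'=2\pi-1.
$$
The last expression is nonpositive for $t\ge0$ and is at least $-1$ everywhere. Thus $\psi''(2t)\le e^{1/6}\psi''(t)\le\frac54\psi''(t)$ for $t\ge-1/6$. The function $5\psi(t)-\psi(2t)$ is therefore convex on $[-1/6,\infty)$. It vanishes at zero together with its derivative, so it is nonnegative on that interval.

Put $\Lambda(\theta)=\log\mathbb Ee^{-\theta Z}=\sum_i\psi(\theta y_i)$. We have shown that $\Lambda(2\theta)\le5\Lambda(\theta)$ for $0\le\theta\le1/6$. By continuity, there is a $\theta\in(0,1/6]$ with $\Lambda(\theta)+3\theta=1/2$. For $W=e^{-\theta Z}$, the Paley–Zygmund inequality gives
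$$
\mathbb P(Z\le3)=\mathbb P\bigl(W\ge e^{-1/2}\mathbb EW\bigr)\ge(1-e^{-1/2})^2e^{-3\Lambda(\theta)}\ge(1-e^{-1/2})^2e^{-3/2}>\tfrac1{30}.\qquad\square
$$

For a nonempty set $I$ of blocks, let $z_I$ be the least-norm minimizer of $\max_{j\in I}h_j$ over $X$.

**Lemma 3.2.** *If $|J|\ge d$ and $t^*=\min_X\max_{j\in J}h_j$ is finite, then $z_J=z_I$ for some $I\subset J$ with $|I|=d$.*

**Proof.** The set
$$
A=\{(x,t)\in\mathbb R^r\times\mathbb R\mid t<t^*,\text{ or }t=t^*\text{ and }|x|<|z_J|\}
$$
is convex and does not meet $\bigcap_{j\in J}\operatorname{epi}h_j$. By Helly's theorem in $\mathbb R^d$, some $d+1$ of the sets $A$ and $\operatorname{epi}h_j$, $j\in J$, have empty intersection. One of them is $A$, because all the epigraphs contain $(z_J,t^*)$. Let $I$ index the other $d$. Then $\max_{j\in I}h_j$ has minimum $t^*$, attained at $z_J$ and at no point of smaller norm. □

**Lemma 3.3.** *Let $M=1$. For a fixed $x\in X$, a fixed block $B_j$ and $t>0$,*
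$$
\mathbb P\bigl(c_1(h_j(x))<b(x)-t\bigr)\le e^{3-t|B_j|}.
$$

**Proof.** Put $\ell=|B_j|$. We may assume that $\ell\ge1$ and $b(x)>t$. Define $u\in(0,\infty)$ by $c_1(u)=b(x)-t$, so that $\mathbb Ee^{-g_1(x)}=e^{-u}-t$. The event in question is $\sum_{i\in B_j}g_i(x)<(\ell+3)u$. Take $\theta=\min\{1,1/u\}$. By the inequalities of Markov and Jensen, its probability is at most
$$
e^{\theta(\ell+3)u}(e^{-u}-t)^{\theta\ell}\le e^3(1-te^u)^{\theta\ell}\le\exp(3-t\ell\theta e^u).
$$
Finally, $\theta e^u\ge1$. □

**Proof of Proposition 3.1.** The rule is unchanged when all the $g_i$ are divided by $M$, so we may take $M=1$.

Condition on the functions $g_i$. If $V=0$ or $V=+\infty$, every block is good. Otherwise, put $y_i=g_i(\bar x)/V-1$. Block $j$ is good exactly when $\sum_{i\in B_j}y_i\le3$. By Lemma 3.1, the expected fraction of good blocks is at least $1/30$. The fraction is therefore at least $1/60=2d/m$ with probability at least $1/60$. This proves the first claim. It also shows that, given the $g_i$, the law of the accepted assignment is bounded by 60 times the law of a uniform assignment.

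Let $0<t\le1$, and suppose that $b(z)>c_1(V)+t$. Since $b\le1$, we have $V<\infty$. Moreover,
$$
\max_{j\in J}h_j(z)\le\max_{j\in J}h_j(\bar x)\le V.
$$
By Lemma 3.2, there are disjoint sets $I,I'$ of $d$ blocks each such that
$$
c_1(h_j(z_I))<b(z_I)-t\qquad\text{for all }j\in I'. \tag{8}
$$

At the price of a factor 60, we may estimate the probability of this event for a uniform assignment independent of the $g_i$. Fix $I$ and $I'$, and condition on the assignment and on the functions in the blocks of $I$. Then $z_I$ is fixed, and the blocks of $I'$ consist of independent copies of $g_1$. By Lemma 3.3, the conditional probability of (8) is at most $e^{3d-tL}$, where $L=\sum_{j\in I'}|B_j|$. The variable $L$ is binomial with parameters $N$ and $1/120$. Since $1-e^{-t}\ge(1-e^{-1})t$,
$$
\mathbb Ee^{-tL}\le\exp\bigl(-N(1-e^{-t})/120\bigr)\le e^{-Nt/190}.
$$
There are $\binom{120d}{2d}\binom{2d}{d}\le(120e)^{2d}$ pairs $(I,I')$. Using $2\le d\le2r$, we obtain
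$$
\mathbb P\bigl(b(z)>c_1(V)+t\bigr)\le60(120e)^{2d}e^{3d-Nt/190}\le e^{17d-Nt/190}\le e^{34r-Nt/190}.
$$
For $t>1$ the event is empty, so (6) follows. Integrating the tail gives
$$
\mathbb E\bigl(b(z)-c_1(V)\bigr)_+\le190(34r+1)/N\le Cr/N,
$$
which proves (7). □

**Remark 3.1.** An arbitrary minimizer of the sample average cannot replace $z$; compare Feldman [6]. Take many more than $2^N$ points on the unit circle. Let $g_i$ be zero on the convex hull of the origin and a uniformly random subset of these points, and $+\infty$ elsewhere. With high probability, one of the points minimizes the sample average. Each of them is nevertheless infeasible with probability $1/2$.

**4. Error bounds.** Under Assumption 2.1, define the *block policy* $\hat x$ as follows. At stage $k<K$, grow a fresh tree from the observed history $\xi^k$, with branching numbers $N_{k+1},\dots,N_K$. Let $a_1,\dots,a_{N_{k+1}}$ be the children of its root, and obtain $\hat x_k$ by applying the block rule on $X_k$ to the functions
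$$
g_i=G_{a_i}(\hat x^{k-1},\cdot). \tag{9}
$$
At stage $K$, take the least-norm minimizer of $f(\hat x^{K-1},\cdot,\xi)$ over $X_K$. All the minimizations are finite-dimensional convex programs on the sampled tree, and none involves $M$.

The tree used at stage 0 is the one defining $P^N$. The random choices at stage $k$ can be generated as Borel functions of the past and of a seed $\omega_k$, where the seeds are independent of each other and of $\xi$. For almost every fixed value of the seeds, $\hat x$ is then an element of $\mathcal N$.

**Theorem 4.1.** *Under Assumption 2.1, the block policy satisfies, for every $M>0$,*
$$
\mathbb Ec_M(f(\hat x))\le\mathbb Ec_M(V_N)+CM\varepsilon. \tag{10}
$$
*For each $M>0$ and $s>0$, it also satisfies, with probability at least $1-e^{-s}$,*
$$
\mathbb E[c_M(f(\hat x))\mid\omega_0]\le c_M(V_N)+M(C\varepsilon+190s/N_1). \tag{11}
$$

**Proof.** Let $H_k(x^{k-1},\xi^k)$ be the expectation of $c_M(G_a(x^{k-1}))$, where $a$ is the root of a tree grown from $\xi^k$. Put $\hat H_k=H_k(\hat x^{k-1},\xi^k)$. In particular, $\hat H_K=c_M(f(\hat x))$.

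Let $k<K$, and condition on $\xi^k$ and $\omega_0,\dots,\omega_{k-1}$. The functions (9) are independent and identically distributed, because the subtrees of different children are. The function $b$ of Proposition 3.1 is
$$
b_k(x_k)=\int H_{k+1}\bigl((\hat x^{k-1},x_k),(\xi^k,\xi_{k+1})\bigr)\,P_{k+1}(d\xi_{k+1}\mid\xi^k).
$$
By (4), the conditional expectation of the quantity $c_M(V)$ in that proposition is $\hat H_k$. Since the seeds are independent of $\xi$,
$$
\mathbb E[\hat H_{k+1}\mid\xi^k,\omega_0,\dots,\omega_k]=b_k(\hat x_k).
$$
Thus (7) gives
$$
\mathbb E[\hat H_{k+1}\mid\xi^k,\omega_0,\dots,\omega_{k-1}]\le\hat H_k+CM\frac{n_k}{N_{k+1}}.
$$
Take conditional expectations given $\omega_0$ and add these inequalities for $k=1,\dots,K-1$. The result is
$$
\mathbb E[c_M(f(\hat x))\mid\omega_0]\le b_0(\hat x_0)+CM\sum_{k=1}^{K-1}\frac{n_k}{N_{k+1}}.
$$
At stage 0, we have $V=G_{\rm root}\le V_N$ by (5). Applying (7) and (6) at that stage yields (10) and (11), respectively. □

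The sets $X_k$ do not appear in these estimates, so they can be removed by a limit argument.

**Theorem 4.2.** *For every nonnegative convex normal integrand $f$, every law $P$, all branching numbers and all $M,s>0$,*
$$
v_M-CM\varepsilon\le\mathbb Ec_M(V_N)\le\mathbb EV_N\le v_\infty\le v \tag{12}
$$
*and*
$$
\mathbb P\bigl(V_N<v_M-M(C\varepsilon+190s/N_1)\bigr)\le e^{-s}. \tag{13}
$$

**Proof.** Add the constraints $|x_k|\le R$ to $f$, and denote the resulting tree value by $V_N^R$. Apply Theorem 4.1 to the modified problem. The block policy belongs to $\mathcal N$ for fixed seeds, and the modified cost is at least $f$. The left sides of (10) and (11) are therefore at least $v_M$. This proves (13) and the first inequality of (12) with $V_N^R$ in place of $V_N$.

A policy takes finitely many values on the tree, so $V_N^R\downarrow V_N$ as $R\to\infty$. Both inequalities pass to the limit. The rest of (12) follows from $c_M(u)\le u$ and Lemma 2.1, since each scenario has law $P$. □

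Because a single policy serves for all $M$, Theorem 4.1 controls feasibility and cost together.

**Corollary 4.1.** *Suppose that Assumption 2.1 holds and that some policy has finite cost $P$-almost surely. Then the block policy satisfies*
$$
\mathbb P\bigl(f(\hat x)=+\infty\bigr)\le C\varepsilon
$$
*and, for every $L>0$,*
$$
\sqrt{\mathbb E\min\{f(\hat x),L\}}\le\sqrt{\mathbb EV_N}+\sqrt{CL\varepsilon}\le\sqrt v+\sqrt{CL\varepsilon}.
$$

**Proof.** The feasible policy shows that $V_N<\infty$ almost surely. Divide (10) by $M$ and let $M\to\infty$ to get the first claim. By (3) and (10),
$$
\mathbb E\min\{f(\hat x),L\}\le(1+L/M)(\mathbb EV_N+CM\varepsilon).
$$
The infimum of the right side over $M$ is $(\sqrt{\mathbb EV_N}+\sqrt{CL\varepsilon})^2$. □

When the constraints are deterministic and separate by stages, a second moment bound removes the cap.

**Corollary 4.2.** *Suppose that $\operatorname{dom}f(\cdot,\xi)=X_0\times\dots\times X_K$ for fixed nonempty closed convex sets $X_k$. Suppose also that $E^Pf(x)^2\le\sigma^2$ for every policy with values in this product. Then*
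$$
\mathbb E|V_N-v|\le121\,\sigma\sqrt\varepsilon.
$$
*If the $X_k$ are compact, the block policy satisfies $\mathbb Ef(\hat x)\le v+119\,\sigma\sqrt\varepsilon$.*

**Proof.** Projecting each $x_k$ on $X_k$ preserves nonanticipativity and does not increase the cost. Hence $v_M\ge v-\sigma^2/(2M)$ by (2). Optimizing over $M$ in (12) gives
$$
v-\mathbb EV_N\le\sigma\sqrt{2C\varepsilon}\le119\,\sigma\sqrt\varepsilon.
$$
The same computation with (10) proves the claim about the block policy.

For a feasible policy $x$, we have $V_N\le E^{P^N}f(x)$. The right side averages $N_1$ independent variables with mean $E^Pf(x)$ and, by Jensen's inequality, second moment at most $\sigma^2$. Letting $x$ run through a minimizing sequence gives
$$
\mathbb E(V_N-v)_+\le\sigma/\sqrt{N_1}\le\sigma\sqrt\varepsilon.
$$
Now use $\mathbb E|V_N-v|=v-\mathbb EV_N+2\mathbb E(V_N-v)_+$. □

Under these hypotheses, a branching number of order $n\sigma^2/\delta^2$ suffices for a mean error $\delta$, with no further dependence on the horizon.

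Theorem 4.2 also gives a problem-independent estimate for the product grids of [15, Example 3.1], provided that their points are placed at random. We do not claim that this estimate is sharp.

**Corollary 4.3.** *Let $\xi_1,\dots,\xi_K$ be independent, with laws $P_1,\dots,P_K$. Partition each $\Xi_k$ into finitely many Borel cells with probabilities in $(0,p_k]$. Independently for each cell, draw a point from $P_k$ conditioned on that cell, and give it the probability of the cell. Let $Q$ be the product of the resulting measures. Then, for every $M>0$ and every choice of $N_1,\dots,N_K$,*
$$
v_M-M\Bigl(C\varepsilon+\sum_{k=1}^K(N_1\cdots N_k)^2p_k\Bigr)\le\mathbb E\operatorname{val}(Q)\le v_\infty.
$$

**Proof.** The upper estimate is Lemma 2.1. Given $Q$, draw a tree $Q^N$ from it by conditional sampling. Lemma 2.1, applied with $Q$ in place of $P$, gives $\mathbb E\operatorname{val}(Q^N)\le\mathbb E\operatorname{val}(Q)$.

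We couple $Q^N$ with $P^N$. First draw $P^N$, and let each node select the cell containing its observation. In each selected cell, use as the grid point the observation of the first node that selected it. Draw the remaining grid points independently. The grid points then have the required law and are independent of the selections. Replacing each observation by the grid point of its cell therefore produces $Q^N$.

The two trees agree unless two nodes at the same depth select the same cell. This has probability at most $\eta=\sum_k(N_1\cdots N_k)^2p_k$. Thus $\mathbb E\operatorname{val}(Q^N)\ge\mathbb Ec_M(V_N)-M\eta$, and (12) completes the proof. □

**5. Sharpness.** The quantity $\varepsilon$ gives the correct worst-case error for every shape of tree with $\varepsilon\le1$.

**Theorem 5.1.** *Let $K$, the dimensions $n_k$ and the branching numbers $N_k$ be given, with $\varepsilon\le1$. There is a problem satisfying the hypotheses of Corollary 4.2 with $\sigma^2=17$ for which*
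$$
v-\mathbb EV_N\ge\tfrac38\sqrt\varepsilon,
$$
*and for which, at $M=68/\sqrt\varepsilon$,*
$$
v_M-\mathbb EV_N\ge M\varepsilon/272.
$$
*Multiplying $f$ by a constant gives the second inequality at any prescribed $M>0$.*

**Proof.** Put $\varepsilon_k=n_k/N_{k+1}$ and $\alpha_k=\sqrt{\varepsilon_k/\varepsilon}$, so that $\sum_{k<K}\alpha_k^2=1$. Let $\xi_{k+1}=(\eta_{k+1},U_{k+1})$, where $\eta_{k+1}$ is uniform on the $2n_k$ signed coordinate vectors of $\mathbb R^{n_k}$, $U_{k+1}$ is uniform on $[0,1]$, and all these variables are independent. The $U_k$ serve only to give distinct nodes distinct histories. Define
$$
f(x,\xi)=\Bigl(4+\sum_{k<K}\alpha_k\,x_k\cdot\eta_{k+1}\Bigr)_+
$$
for $x\in[-1,1]^n$, and $f=+\infty$ elsewhere. For every feasible policy, the sum has mean zero and second moment at most one. Hence $v=4$, $E^Pf(x)^2\le17$, and $v_M\ge4-17/(2M)$.

At a node of depth $k<K$, choose $x_k\in\{-1,1\}^{n_k}$ with signs opposite to those of the sum of its children's vectors $\eta_{k+1}$, breaking ties in a fixed way. Along any fixed branch, the variables $\zeta_k=x_k\cdot\eta_{k+1}\in\{-1,1\}$ are independent, since they depend on disjoint families of observations. By symmetry,
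$$
\mathbb E\zeta_k=-\beta_k,\qquad\beta_k=\varepsilon_k\mathbb E|Z_k|,
$$
where $Z_k$ is a sum of $N_{k+1}$ independent copies of one coordinate of $\eta_{k+1}$. We have
$$
\mathbb EZ_k^2=\varepsilon_k^{-1},\qquad\mathbb EZ_k^4\le\varepsilon_k^{-1}+3\varepsilon_k^{-2}\le4\varepsilon_k^{-2}.
$$
Hölder's inequality gives $\frac12\sqrt{\varepsilon_k}\le\beta_k\le\sqrt{\varepsilon_k}$, and so
$$
\tfrac12\sqrt\varepsilon\le\sum_{k<K}\alpha_k\beta_k\le\sqrt\varepsilon\le1.
$$

Modify these decisions by setting $x_k=0$ from the first stage at which $\sum_{l<k}\alpha_l\zeta_l<-3$, and put $x_K=0$. This defines a policy on the tree. Its accumulated sum never falls below $-4$, so the positive part in $f$ has no effect. By Kolmogorov's inequality, applied to the centered sums, a given branch is stopped with probability at most $1/4$. The event that it has been stopped by stage $k$ is independent of $\zeta_k$. Therefore
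$$
\mathbb EV_N\le4-\tfrac34\sum_{k<K}\alpha_k\beta_k\le4-\tfrac38\sqrt\varepsilon.
$$
For $M=68/\sqrt\varepsilon$, this gives $v_M-\mathbb EV_N\ge\sqrt\varepsilon/4=M\varepsilon/272$. □

**Remark 5.1.** Neither convexity nor the lower bound on $f$ can be dropped from Theorem 4.2, even when $K=n_0=1$.

(1) Let $f=1+\sin(x_0\xi_1)$, with $\xi_1$ uniform on $[0,1]$. Then $v_M>0$. The observations are almost surely rationally independent, so $V_N=0$ for every $N_1$ by Kronecker's theorem.

(2) With probability $1/N_1$, let the cost be $-H$ at one uniformly distributed point $x_0\in[0,1]$ and $+\infty$ elsewhere. Otherwise, let it vanish identically. Then $v_M\ge0$, while $V_N=-H/N_1$ with probability at least $1/e$. For large $H$, this contradicts (13) with $s=2$.

**6. Epi-convergence.** We finish by deriving the asymptotic consequence of Theorem 4.2, for comparison with [15, Corollary 3.1]. Grow one tree in which every nonterminal node has countably many children. Let $P^\nu$ be obtained by keeping the first $N_{k+1}(\nu)$ children of each retained node of depth $k$. Assume that each $N_k(\nu)$ is nondecreasing in $\nu$ and tends to infinity. No relation between the rates of growth is required.

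For $z\in\mathbb R^{n_0}$, define the first-stage objectives
$$
F^\nu(z)=\inf_{x_0=z}E^{P^\nu}f(x),\qquad F(z)=\inf_{x_0=z}E^Pf(x),\qquad F_M(z)=\inf_{x_0=z}E^Pc_M(f(x)),
$$
where the infima are over policies. Put $F_\infty=\sup_M\operatorname{cl}F_M$, where $\operatorname{cl}$ denotes the lsc hull.

To identify the limit, we use the following result of Pennanen and Perkkiö [17, Theorem 9 of the arXiv version]. Let $g(x,u,\xi)$ be a nonnegative convex normal integrand with recession function $g^\infty$. If $\{x\in\mathcal N\mid g^\infty(x,0)\le0\text{ a.s.}\}$ is a linear space, then $u\mapsto\inf_{x\in\mathcal N}E^Pg(x,u)$ is lsc on $L^1$, and the infimum is attained.

**Theorem 6.1.** *For the nested trees above, the following hold.*

(1) *Almost surely, $\operatorname{val}(P^\nu)\to v_\infty$ and $F^\nu$ epi-converges to $F_\infty$.*

(2) *Suppose also that $v<\infty$ and that $\{x\in\mathcal N\mid f^\infty(x)\le0\text{ a.s.}\}$ is a linear space. Then $v_\infty=v$ and $F_\infty=F$. Almost surely, every cluster point of a sequence of $\delta^\nu$-minimizers of $F^\nu$, with $\delta^\nu\to0$, minimizes $F$.*

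**Proof.** Let $Y_\nu=c_1(\operatorname{val}(P^\nu))$ and $\mathcal G_\nu=\sigma(P^\mu,\ \mu\ge\nu)$. Consider the finite group generated by permutations of siblings in tree $\nu+1$, where each node is moved together with all its descendants. The group preserves the law of the sample and fixes $P^\mu$ for $\mu\ge\nu+1$. It is transitive on the leaves of tree $\nu+1$, so the average of the images of $P^\nu$ is $P^{\nu+1}$. Since $Q\mapsto c_1(\operatorname{val}(Q))$ is concave,
$$
\mathbb E[Y_\nu\mid\mathcal G_{\nu+1}]\le Y_{\nu+1}.
$$
Thus $(Y_\nu)$ is a bounded reverse supermartingale, and $\operatorname{val}(P^\nu)$ converges almost surely in $[0,+\infty]$. By (13) with $s=\sqrt{N_1(\nu)}$, the limit is almost surely at least $v_\infty$. By (12) and Fatou's lemma, its expectation is at most $v_\infty$. It therefore equals $v_\infty$.

Apply this conclusion after adding the constraint $x_0\in B$, where $B$ is a closed ball. Since $F_M\le M$, the capped value of the new problem is $\inf_BF_M$. Almost surely, then,
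$$
\inf_BF^\nu\to\sup_M\inf_BF_M
$$
for all balls with rational center and radius. The lower and upper epi-limits at $z$ are the suprema of $\liminf_\nu\inf_BF^\nu$ and $\limsup_\nu\inf_BF^\nu$ over such balls containing $z$ in their interior; see [20, Chapter 7]. Interchanging suprema shows that both equal $F_\infty(z)$. This proves part (1).

For part (2), we have $F_\infty\le F$. Suppose that $\alpha=F_\infty(z)<\infty$. Choose policies $x^{(j)}$ with $x_0^{(j)}\to z$ and $E^Pc_{4^j}(f(x^{(j)}))\le\alpha+1/j$. By (3), the variables $y_j=\min\{f(x^{(j)}),2^j\}$ satisfy
$$
E^Py_j\le(1+2^{-j})(\alpha+1/j).
$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $y_j=f(x^{(j)})$ for all large $j$. Komlós' theorem gives convex combinations $\bar y_j$ of $y_j,y_{j+1},\dots$ converging almost surely to some $y$, and $E^Py\le\alpha$ by Fatou's lemma. The same combinations $\bar x^{(j)}$ of the policies satisfy $\bar x_0^{(j)}\to z$ and, almost surely, $f(\bar x^{(j)})\le\bar y_j$ for all large $j$.

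Let $x^\circ$ be a policy with finite expected cost. Define
$$
(w_j,t_j)=\begin{cases}(0,\bar y_j)&\text{where }f(\bar x^{(j)})\le\bar y_j,\\ \bigl(x^\circ-\bar x^{(j)},f(x^\circ)\bigr)&\text{elsewhere.}\end{cases}
$$
Then $f(\bar x^{(j)}+w_j)\le t_j$ and $(w_j,t_j)\to(0,y)$ almost surely. In particular, $S=1+\sup_j(|w_j|+t_j)$ is almost surely finite. Let $g(x,u,\xi)$ be zero if
$$
f(x+S(\xi)u_1,\xi)\le S(\xi)u_2\quad\text{and}\quad x_0=u_3,
$$
and $+\infty$ otherwise. We have $g^\infty(x,0)\le0$ exactly when $f^\infty(x)\le0$ and $x_0=0$, so the quoted theorem applies. The value function of $g$ vanishes at $(w_j/S,t_j/S,\bar x_0^{(j)})$, and these points converge in $L^1$ to $(0,y/S,z)$. Hence some policy has $x_0=z$ and $f(x)\le y$ almost surely. This gives $F(z)\le\alpha$.

The same argument without the condition on $x_0$ gives $v\le v_\infty$. Finally, epi-convergence shows that any cluster point $z$ as in the statement satisfies $F(z)\le\lim_\nu\operatorname{val}(P^\nu)=v$. □

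The linearity condition holds whenever $f(\cdot,\xi)$ has bounded level sets, and in liquid market models it is the no-arbitrage condition; see [17]. Some such condition is needed for $v_\infty=v$. For example, let $x_0=(y,z)$, and minimize $z\in[0,1]$ subject to $y\ge\xi_1(1-z)$, where $\xi_1$ is exponentially distributed. Then $v=1$, whereas every finitely supported measure gives the value $0=v_\infty$.
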